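\documentclass[conference]{IEEEtran}

\usepackage{times,amsmath,amsfonts,amsthm,algorithm,cite}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\hg}{\hat{\gamma}}
\newcommand{\strip}[2]{\langle #1\rangle_{#2}}

\begin{document}

\title{A communication-avoiding symmetric eigensolver by band halving alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel eigenvalue solvers can trade memory and synchronization for a smaller volume of communication.
Solomonik, Ballard, Demmel, and Hoefler showed this in a Bulk Synchronous Parallel (BSP) model with caches.
For $n\geq p$ and any $\delta\in[1/2,2/3]$, $p$ processors with $O(n^2/p^{2(1-\delta)})$ memory each can find the eigenvalues of a symmetric $n\times n$ matrix, to fixed precision, with $O(n^3/p)$ computation, $O(n^2/p^\delta)$ interprocessor communication, and $O(p^\delta\log^2p)$ supersteps.
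We give a simpler, self-contained proof of their theorem under the same assumptions.
It uses one band-halving procedure all the way from the dense matrix to the tridiagonal one.
No separate full-to-band reduction, tall-and-skinny QR factorization, or Householder reconstruction is needed.
The proof also removes a logarithmic factor from one term of the bound on cache traffic.
\end{abstract}

\section{Introduction}
\label{sec:intro}

If $A$ is real and symmetric and $G$ is orthogonal, then $GAG^T$ has the same eigenvalues as $A$.
Direct eigensolvers choose $G$ to make this matrix tridiagonal, after which the eigenvalues are cheap to find.
On a parallel machine, the difficulty is to carry out the reduction while moving little data and synchronizing rarely.

Solomonik, Ballard, Demmel, and Hoefler~\cite[Theorem~IV.4]{SBDH} proved that the eigenvalue problem has nearly the same cost as QR factorization~\cite{Tiskin}.
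They work in the BSP model recalled in Section~\ref{sec:model}.
For $n\geq p$, any balanced input layout, and any $\delta\in[1/2,2/3]$, they compute the eigenvalues with $O(n^2/p^{2(1-\delta)})$ memory per processor in time
\begin{equation}
\label{eq:old}
O\Big(\gamma\frac{n^3}{p}+\beta\frac{n^2}{p^\delta}+\nu\frac{n^2\log p}{p^\delta}+\alpha p^\delta\log^2p\Big).
\end{equation}

Their proof is the only earlier one that we know of.
It combines three reductions: a left-looking full-to-band algorithm with replicated and aggregated updates, a band-to-band algorithm run on a shrinking set of processors, and the narrow-band algorithm of Ballard, Demmel, and Knight~\cite{BDK}.
The first two rely on two parallel multiplication algorithms and on a rectangular QR factorization.
The latter is built from Tiskin's square QR algorithm~\cite{Tiskin} and converted to Householder form by a parallel LU factorization.
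Ballard et al.~\cite{3DQR} later gave another rectangular QR algorithm, which addresses that one ingredient.

We prove \eqref{eq:old}, without its third term, by means of a simpler algorithm.
The algorithm keeps the matrix block tridiagonal and repeatedly halves the block size.
Its only operation is to shift the boundary between two blocks, using a QR factorization of a nearly square matrix.

The simplification comes from using one tile size, $s\approx n/(p^\delta\log p)$, throughout.
A halving step with blocks larger than $s$ consists of matrix products and of factorizations of pairs of tiles.
The arithmetic and communication of the products decrease geometrically with the block size.
The tile factorizations move $O(ns)$ words, and the whole step takes $O(n/s)$ supersteps, whatever the block size.
Our choice of $s$ makes $\log p$ such steps affordable, so the dense matrix needs no special treatment.
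Blocks smaller than $s$ are handled by running the same halving step as a one-dimensional stencil computation.

The techniques that we combine are known, and we credit them where they are used.
The most important are Sch\"onhage's repeated halving~\cite{Schonhage}, pipelined bulge chasing~\cite{Lang,BLS}, and Tiskin's recursion for QR~\cite{Tiskin}.
Our contribution is a short argument that they suffice for \eqref{eq:old}.
We prove all the building blocks, including the recursion for QR.
Beyond textbook sequential QR factorization and tridiagonal bisection, no result is assumed.

\section{Theoretical Cost Model}
\label{sec:model}

We adopt the version of the BSP model~\cite{Valiant} used in~\cite{SBDH}.
Each of $p\geq2$ processors has a private memory and a cache of $H$ words.
A computation is a sequence of supersteps, in which processors work locally and exchange arbitrary messages.
Its time is $\gamma F+\beta W+\nu Q+\alpha S$, where
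\begin{itemize}
\item $F$ counts arithmetic operations,
\item $W$ counts words sent or received,
\item $Q$ counts words moved between memory and cache,
\item $S$ counts supersteps.
\end{itemize}
Each of $F$, $W$, and $Q$ is a sum over supersteps of a maximum over processors.
As in~\cite{SBDH}, we assume
\begin{equation}
\label{eq:assume}
n\geq p,\qquad \nu\leq\beta,\qquad \nu\leq\gamma\sqrt H.
\end{equation}
Also as there, the reduction is analyzed in exact arithmetic and the precision of the output is fixed.
That is, eigenvalues are required to within $\varepsilon\|A\|_2$ for a constant $\varepsilon>0$.

A layout of $O(Z)$ words is \emph{balanced} if each processor holds $O(Z/p)$ of them.
One superstep, of time $O(\beta Z/p+\alpha)$, converts any balanced layout to any other, even if some words are dropped and others are copied $O(1)$ times.
Inputs and outputs of parallel routines are balanced unless we say otherwise.

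We take $p$ and $n$ to be powers of two, which changes only constant factors.
To arrange this, leave fewer than half of the processors idle and append $z<n$ zero rows and columns to $A$.
At the end, discard the $z$ computed eigenvalues of least modulus, which at most triples the error.

Fix $\delta\in[1/2,2/3]$.
Let $N$ be the largest power of two not exceeding $\min(p,p^\delta\log_2p)$, so that $N=\Theta(p^\delta\log p)$.
Set
\[
s=\frac nN,\qquad M=\frac{n^2}{p^{2(1-\delta)}}.
\]
Then $s\geq n/p$, $M\geq n^2/p$, and $s^2=O(n^2/p)$.
We use two abbreviations,
\[
\hg=\gamma+\frac{\beta}{M^{1/2}}+\frac{\alpha}{M^{3/2}},\qquad
L=N(\gamma s^3+\beta s^2+\alpha).
\]
The first is the cost of an arithmetic operation together with the communication that limited memory forces on it.
The second is the cost of $N$ successive operations on $s\times s$ tiles.
The sizes $w$ and $h$ below are always powers of two.

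\section{Building Blocks}
\label{sec:blocks}

The eigensolver needs many independent products and factorizations at a time, so we analyze them in batches.
The algorithms of this section are known, and we give proofs in the form that we need.

\subsection{Matrix Multiplication}

We begin with the standard sequential bounds (see, e.g., \cite{DGHL}).
All sequential routines are taken to be deterministic.

\begin{lemma}
\label{lem:seq}
For matrices of dimensions $O(m)$, one processor can compute a product, or a QR factorization with an explicit square orthogonal factor, using $O(m^2)$ memory, in time $O(\gamma m^3+\nu m^2)$.
\end{lemma}
\begin{proof}
This is clear if the data fit in cache.
Otherwise, cut the matrices into square pieces of side $\Theta(\sqrt H)$.
Multiply piece by piece, or eliminate the subdiagonal pieces one at a time by orthogonal transformations of two block rows, accumulating the transformations.
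Either way there are $O((m/\sqrt H)^3)$ operations, each on $O(1)$ pieces.
Each takes time $O(\gamma H^{3/2}+\nu H)=O(\gamma H^{3/2})$.
\end{proof}

A \emph{$w$-batch} is a collection of $O(n/w)$ independent products of $w\times w$ matrices.
We evaluate it by the usual partition into cubes~\cite{ACS,MT}.

\begin{lemma}
\label{lem:mm}
For $n/p\leq w\leq n$, a $w$-batch can be computed using $O(M)$ memory in time $O(T(w))$, where
\[
T(w)=\hg\,\frac{nw^2}{p}+\beta\Big(\frac{nw^2}{p}\Big)^{2/3}+\alpha .
\]
This time also suffices to redistribute, or to add entrywise, arrays of $O(nw)$ words.
\end{lemma}
\begin{proof}
The last claim holds because $w\geq n/p$ gives $nw/p\leq(nw^2/p)^{2/3}$.
For the first, it is enough to treat $n/w$ products.
Give each of them $q=pw/n$ processors, so that $1\leq q\leq w$.
Let $\ell$ be the largest power of two not exceeding $\min(w/q^{1/3},\sqrt M)$.
Since $w\geq q$ and $M\geq p\geq q$, we have $\ell^2\geq q/4$.
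We may therefore spread each $\ell\times\ell$ block of the operands and the result over the $q$ processors, with $O(\ell^2/q)$ entries on each.

Perform the $(w/\ell)^3\geq q$ block products $q$ at a time.
In one such pass, each processor collects two blocks, multiplies them, and sends the entries of the product to their owners, who accumulate them.
Any two processors exchange $O(\ell^2/q)$ words, so by Lemma~\ref{lem:seq} a pass takes time $O(\gamma\ell^3+\beta\ell^2+\alpha)$.
The total is
\[
O\Big(\frac{w^3}{q}\Big(\gamma+\frac\beta\ell+\frac{\alpha}{\ell^3}\Big)\Big).
\]
This is $O(T(w))$, because $w^3/q=nw^2/p$ and $1/\ell\leq2\max(q^{1/3}/w,M^{-1/2})$.
The memory used is $O(nw/p+\ell^2)=O(M)$.
\end{proof}

\subsection{QR Factorization}

We eliminate tiles in the order of Sameh and Kuck~\cite{SK} and group the eliminations by a recursion on strips.
This method is due to Tiskin~\cite{Tiskin}; see~\cite{ET} for a recent use of the same kind of recursion.
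The bound is stated in terms of
\begin{equation}
\label{eq:C}
C(h)=\hg\,\frac{n^3}{p}\cdot\frac hn+\beta\,\frac{n^2}{p^{2/3}}\Big(\frac hn\Big)^{1/3}+L,
\end{equation}
which will turn out to be the cost of an entire halving step.

\begin{lemma}
\label{lem:qr}
Let $s\leq h\leq n/2$.
Suppose we are given $O(n/h)$ matrices, each with $2h$ or $3h$ rows and with at least $h$ more rows than columns.
Using $O(M)$ memory and total time $O(\frac hnC(h))$, we can compute for each such matrix $B$ an orthogonal matrix $G$ such that the last $h$ rows of $GB$ are zero.
\end{lemma}

\begin{algorithm}[t]
\caption{$[G]\gets\text{Wavefront}(X,\tau,k)$}
\label{alg:wave}
{\small
\begin{algorithmic}[1]
\Require $k$ is a power of two and $X=\strip{B_\tau}{\tau,k}$.
\If{$k=1$} compute $G=G_{\tau+1}$ from $X$ and exit. \EndIf
\State $U=\text{Wavefront}(\strip{X}{\tau,k/2},\ \tau,\ k/2)$
\State $V=\text{Wavefront}(\strip{UX}{\tau+k/2,k/2},\ \tau+k/2,\ k/2)$ \label{li:second}
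\State $G=VU$
\Ensure $G=G_{\tau+k}\cdots G_{\tau+1}$.
\end{algorithmic}}
\end{algorithm}

\begin{proof}
\emph{Elimination order.}
Append zero columns to $B$ to get a square matrix $B_0$, and cut it into $d\times d$ tiles of side $s$, where $d\leq3h/s$.
The last $h$ columns stay zero under row operations, so it suffices to annihilate all tiles below the diagonal.
Give tile $(i,j)$ the \emph{level} $d-i+2j-1$.
The subdiagonal tiles have levels between $1$ and $2d$.

For $\tau\geq1$, let $B_\tau=G_\tau B_{\tau-1}$, where $G_\tau$ is defined as follows.
For each subdiagonal tile $(i,j)$ of level $\tau$, take the QR factorization of the $2s\times s$ matrix formed by tiles $(i-1,j)$ and $(i,j)$ of $B_{\tau-1}$.
It gives an orthogonal transformation of tile rows $i-1$ and $i$ that annihilates tile $(i,j)$.
Tiles of one level lie in distinct rows of equal parity, so these pairs of rows are disjoint.
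The matrix $G_\tau$ applies all these transformations and fixes the other rows.

In rows $i-1$ and $i$, the tiles of level less than $\tau$ are exactly those in columns $1,\dots,j-1$.
They are subdiagonal, so by induction they are zero in both rows, and they remain zero.
Hence all subdiagonal tiles of level at most $\tau$ vanish in $B_\tau$, and we may take $G=G_{8h/s}\cdots G_1$.

\emph{Recursion.}
Let $\strip{X}{\tau,k}$ denote $X$ with every tile of level outside $[\tau-2k,\tau+2k]$ replaced by zero.
We obtain $G$ from Algorithm~\ref{alg:wave} with $\tau=0$ and $k=8h/s$.
Its base case is correct because $G_{\tau+1}$ depends only on levels $\tau+1$ and $\tau+2$ of $B_\tau$.
For $k>1$, the first recursive call clearly receives the right input.
The call on line~\ref{li:second} needs the levels in $[\tau-k/2,\tau+3k/2]$ of $B_{\tau+k/2}=UB_\tau$.
Each $G_\tau$ is tridiagonal by tiles, so the nonzero tiles of $U$ lie within distance $k/2$ of the diagonal.
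The needed tiles therefore involve only levels in $[\tau-k,\tau+2k]$ of $B_\tau$, and on these levels $X$ agrees with $B_\tau$.

\emph{Cost.}
Run the recursion on all the matrices in lockstep.
For a call with parameter $k$, put $w=\min(ks,h)$.
There are $O(h/w)$ calls with a given $w$.
If $k>1$, each of $U$, $V$, and $X$ has $O(1)$ nonzero $w\times w$ blocks per block row, in known positions.
For $X$ this holds because restricting both the row and the level of a tile to intervals of length $O(k)$ does the same to its column.
The matrices have $O(n/w)$ block rows altogether.
Thus forming all the products $UX$ and $VU$ takes two $w$-batches, along with additions and redistributions of $O(nw)$ words, and so takes time $O(T(w))$.

A call with $k=1$ performs $O(n/s)=O(N)$ factorizations of $2s\times s$ matrices.
Since $N\leq p$, we can send $O(1)$ of them to each processor.
By Lemma~\ref{lem:seq} and $ns/p\leq s^2$, the call takes time $O(\gamma s^3+\beta s^2+\alpha)$, including redistribution.
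The total time is therefore
\[
O\Big(\frac hn\Big[L+\sum_{s\leq w\leq h}\frac nw\,T(w)\Big]\Big),
\]
where $w$ ranges over powers of two and
\begin{equation}
\label{eq:level}
\frac nw\,T(w)=\hg\,\frac{n^3}{p}\cdot\frac wn+\beta\,\frac{n^2}{p^{2/3}}\Big(\frac wn\Big)^{1/3}+\alpha\frac nw .
\end{equation}
All three sums are geometric.
The first two are dominated by $w=h$, and the third is $O(\alpha N)=O(L)$, which gives the stated time.
Each active call stores $O(nw/p)$ words per processor, for a total of $O(nh/p)=O(M)$.
The workspace is $O(M+s^2)=O(M)$.
\end{proof}

\section{Symmetric Eigensolver}
\label{sec:se}

Call a symmetric matrix \emph{$h$-tridiagonal} if it is block tridiagonal with $h\times h$ blocks.
The input is $n$-tridiagonal, and we want to make it $1$-tridiagonal.
Sch\"onhage~\cite{Schonhage} reduced dense matrices by repeated halving in order to exploit fast matrix multiplication (see also~\cite{Sobczyk}).
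Halving was used to save communication on banded matrices in~\cite{BDK} and then in~\cite{SBDH}.

Our halving step is a block form of the bulge chasing of Murata and Horikoshi~\cite{MH}.
Lang~\cite{Lang} pipelined their method, and Bischof, Lang, and Sun~\cite{BLS} extended it to successive band reduction.
Sharing a single chase among many processors is an idea from~\cite{SBDH}.
We describe the chase as a motion of block boundaries, which avoids any tracking of fill.
We first prove it correct and then bound its cost.

\subsection{Band Halving}

Let $A$ be symmetric and block tridiagonal with respect to a partition of its indices into intervals, possibly of different lengths.
Let $I,J,K$ be consecutive parts with $|J|\geq|I|+h$, where $I$ is empty if $J$ is the first part.
A \emph{move} finds an orthogonal $G$ such that the last $h$ rows of $G\,A[J,I]$ vanish, which is possible by QR factorization.
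With $E=I\cup J\cup K$, it then performs, in order,
\[
A[J,E]\gets G\,A[J,E],\qquad A[E,J]\gets A[E,J]\,G^T .
\]
It reads and writes only $A[E,E]$.

\begin{lemma}
\label{lem:move}
A move is an orthogonal similarity.
Its result is block tridiagonal for the partition obtained by transferring the last $h$ indices of $J$ to $K$.
\end{lemma}
\begin{proof}
The rows and columns in $J$ vanish outside $E$, so the move is a similarity.
It acts within one part, so the result is block tridiagonal for the old partition.
The last $h$ rows of $J$ now have nonzeros only in the columns $J\cup K$, which is permitted for rows of $K$.
The same holds for columns by symmetry.
\end{proof}

Now let $A$ be $2h$-tridiagonal, and group its indices into $t=n/h$ \emph{units} of $h$ consecutive indices.
To avoid special cases at the end of the matrix, imagine it continued by zero rows and columns.
\emph{Sweep} $r$ changes the lengths of the parts, measured in units, as follows:
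\begin{align*}
(1^{r-1},\underline2,2,2,2,\dots)&\to(1^r,\underline3,2,2,\dots)\\
&\to(1^r,2,\underline3,2,\dots)\\
&\to\cdots\to(1^r,2,2,2,\dots).
\end{align*}
Here $1^r$ stands for $r$ parts of length one, and each arrow is a move whose part $J$ is underlined.
That part is always longer than its left neighbor, so Lemma~\ref{lem:move} applies.

Sweep $r$ transfers the units $j=r+1,r+3,\dots$, and we call the corresponding move $(r,j)$.
Moves with $j>t$ would transfer zero rows, so they are skipped.
The remaining moves have $J\subseteq[1,n]$, so the added rows and columns stay zero and need not be stored.
The sets $I,J,K$ of move $(r,j)$ depend only on $r$ and $j$.
They lie in the units $j-4,\dots,j+2$, and those of these units that lie in $[1,t]$ form the \emph{window} of the move.
Algorithm~\ref{alg:halve} overlaps the sweeps.

\begin{algorithm}[t]
\caption{$[A]\gets\text{Halve}(A,h)$}
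\label{alg:halve}
{\small
\begin{algorithmic}[1]
\Require $A$ is $n\times n$ and $2h$-tridiagonal, and $t=n/h$.
\For{round $\rho=1,\dots,8t$}
  \State Perform concurrently all moves $(r,j)$ with $j+7r=\rho$, where $1\leq r<j\leq t$ and $j-r$ is odd.
\EndFor
\Ensure $A$ is $h$-tridiagonal and has the same eigenvalues.
\end{algorithmic}}
\end{algorithm}

\begin{lemma}
\label{lem:halve}
Algorithm~\ref{alg:halve} takes a $2h$-tridiagonal matrix to an orthogonally similar $h$-tridiagonal matrix.
The moves of any one round have disjoint windows.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:move}, performing sweeps $1,\dots,t-1$ one after another has the required effect.
The algorithm performs the same moves and keeps their order within each sweep.
Suppose that $r<r'$, but $(r',j')$ is scheduled no later than $(r,j)$.
Then $j-j'\geq7(r'-r)\geq7$, so the two windows are disjoint and the two moves commute.
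\end{proof}

No move touches an entry whose row and column are more than six units apart, and all such entries start at zero.
We store only the other $O(nh)$ entries, which we call the \emph{band}.

\subsection{Cost of Band Halving}

When blocks are at least as large as tiles, all processors work on one round at a time.

\begin{lemma}
\label{lem:wide}
For $s\leq h\leq n/2$, Algorithm~\ref{alg:halve} can be executed using $O(M)$ memory in time $O(C(h))$.
\end{lemma}
\begin{proof}
A round consists of $O(n/h)$ independent moves.
We obtain their matrices $G$ from Lemma~\ref{lem:qr} and apply them by two $h$-batches.
By \eqref{eq:level}, $T(h)\leq\frac hnC(h)$.
Hence each of the $8n/h$ rounds takes time $O(\frac hnC(h))$.
\end{proof}

For smaller blocks, we perform many rounds per superstep.
The following bound is essentially that of~\cite{BDK}.
We derive it with overlapping ghost zones, a standard device for stencil computations (see, e.g., \cite{DHMY}).

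\begin{lemma}
\label{lem:narrow}
Let $P\leq\min(p,n/h)$ be a power of two, and let the band be spread evenly over at least $P$ processors.
Algorithm~\ref{alg:halve} can be executed using $O(nh/P)$ memory in time
\[
O\Big(\gamma\frac{n^2h}{P}+\beta\,nh+\alpha P\Big),
\]
leaving the band spread evenly over $P$ processors.
If $P=1$, no synchronization is needed once the band has been gathered.
\end{lemma}
\begin{proof}
Call the $O(h^2)$ stored entries in the rows of one unit a \emph{slab}.
A slab after a round depends only on the slabs within distance six before it.
We can therefore advance $g$ consecutive slabs by $g$ rounds as follows.
Copy them together with up to $6g$ slabs on each side, perform those moves whose windows lie in the copy, and discard the extra slabs.
Call this a \emph{$g$-task}.
It uses $O(gh^2)$ words and $O(g^2)$ moves.

We claim that, for $g$ a power of two, one processor can perform a $g$-task in time
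\begin{equation}
\label{eq:task}
O(\gamma g^2h^3+\nu gh^2).
\end{equation}
This is clear if the task fits in cache, and it follows from Lemma~\ref{lem:seq} if $g=1$.
Otherwise, let $f<g$ be the largest power of two such that an $f$-task fits in cache, or $f=1$ if there is none.
Then $H=O(fh^2)$, so $\nu\leq\gamma\sqrt H=O(\gamma fh)$.
By the cases already settled, an $f$-task takes time $O(\gamma f^2h^3)$.
The $g$-task is itself a sequence of $g$ rounds on $O(g)$ slabs, so it can be carried out as $O((g/f)^2)$ $f$-tasks.
This proves \eqref{eq:task}.

Now give each of $P$ processors $g=n/(hP)$ consecutive slabs.
In each of $8P$ phases, every processor exchanges $O(gh^2)=O(nh/P)$ words with at most twelve neighbors and performs one $g$-task.
By \eqref{eq:task} and $\nu\leq\beta$, a phase takes time $O(\gamma n^2h/P^2+\beta nh/P+\alpha)$, and the lemma follows.
\end{proof}

\subsection{Complete Symmetric Eigensolver}

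Algorithm~\ref{alg:eig} repeats the halving step until the matrix is tridiagonal.

\begin{algorithm}[t]
\caption{$[D]\gets\text{Eigenvalues}(A)$}
\label{alg:eig}
{\small
\begin{algorithmic}[1]
\Require $A$ is a symmetric $n\times n$ matrix.
\For{$h=n/2,n/4,\dots,1$}
  \State $A=\text{Halve}(A,h)$
\EndFor
\State Compute the eigenvalues $D$ of the tridiagonal $A$ by bisection.
\end{algorithmic}}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:assume} and let $\delta\in[1/2,2/3]$.
Given a symmetric $n\times n$ matrix in any balanced layout, Algorithm~\ref{alg:eig} computes an orthogonally similar tridiagonal matrix, and its eigenvalues to fixed precision, using $O(n^2/p^{2(1-\delta)})$ memory per processor, in BSP time
\[
O\Big(\gamma\frac{n^3}{p}+\beta\frac{n^2}{p^\delta}+\alpha p^\delta\log^2p\Big).
\]
In particular, the bound \eqref{eq:old} holds.
\end{theorem}
\begin{proof}
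The reduction is correct by Lemma~\ref{lem:halve}.
At most $\log_2p$ of its steps have $h\geq n/p$.
For those with $h\geq s$, use Lemma~\ref{lem:wide}.
For those with $n/p\leq h<s$, use Lemma~\ref{lem:narrow} with $P=N$, which gives time $O(L)$ and memory $O(s^2)$ for each.
The first two terms of \eqref{eq:C} sum geometrically over $h$, so all these steps together take time
\[
O\Big(\hg\,\frac{n^3}{p}+\beta\frac{n^2}{p^{2/3}}+L\log p\Big).
\]
The definitions of $M$ and $N$ give
\begin{align*}
\hg\,\frac{n^3}{p}&=\gamma\frac{n^3}{p}+\beta\frac{n^2}{p^\delta}+\alpha p^{2-3\delta},\\
L\log p&=O\Big(\gamma\frac{n^3}{p^{2\delta}\log p}+\beta\frac{n^2}{p^\delta}+\alpha p^\delta\log^2p\Big).
\end{align*}
Since $1/2\leq\delta\leq2/3$, every term is within the stated bound.

Once $h<n/p$, the band has $O(n^2/p)$ words.
Gather it on one processor and perform all remaining steps in a single superstep, by Lemma~\ref{lem:narrow} with $P=1$.
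Their costs sum geometrically to $O(\gamma n^3/p+\beta n^2/p+\alpha)$.

Finally, send the tridiagonal matrix to all processors by a scatter and an all-gather, in time $O(\beta n+\alpha)$.
Bisection finds the $i$th smallest eigenvalue, for any given $i$, with $O(n)$ operations and memory accesses per bit~\cite{BMW}.
Each processor finds $n/p$ eigenvalues, in time $O((\gamma+\nu)n^2/p)$.
These costs are within the bound by \eqref{eq:assume}.
Every part of the algorithm uses $O(M)$ memory, because $n\leq n^2/p\leq M$ and $s^2=O(n^2/p)$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Result & $W$ & $Q$ & $S$\\
\hline
\cite[Theorem~IV.4]{SBDH} & $n^2/p^\delta$ & $n^2\log p/p^\delta$ & $p^\delta\log^2p$\\
Theorem~\ref{thm:main} & $n^2/p^\delta$ & $n^2/p^\delta$ & $p^\delta\log^2p$\\
\hline
\end{tabular}
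\vspace{.15cm}
\caption{Upper bounds for $n\geq p$ and $\delta\in[1/2,2/3]$.
Both results use $O(n^3/p)$ computation and $O(n^2/p^{2(1-\delta)})$ memory.
The term $n^3/(p\sqrt H)$ is omitted from $Q$ in both rows.}
\label{tab:comp}
\end{table}

Table~\ref{tab:comp} sets the two results side by side.
Our entry for $Q$ follows from Theorem~\ref{thm:main} on taking $\beta=\nu=1$, $\gamma=1/\sqrt H$, and $\alpha=0$, since the algorithm does not depend on these four parameters.
One halving procedure and one tile size thus recover the whole tradeoff of~\cite{SBDH}, with a slightly better bound on cache traffic.

Our claims are asymptotic.
Explicit orthogonal factors and ghost zones add constant factors to the arithmetic, so the algorithm of~\cite{SBDH} may well be the better starting point for an implementation.
Like that paper, we have not analyzed rounding errors or the computation of eigenvectors.

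\begin{thebibliography}{99}

\bibitem{SBDH}
E.~Solomonik, G.~Ballard, J.~Demmel, and T.~Hoefler, ``A communication-avoiding parallel algorithm for the symmetric eigenvalue problem,'' arXiv:1604.03703, 2016; also in \emph{Proc.\ SPAA}, 2017. Theorem numbers refer to the arXiv version.

\bibitem{Tiskin}
A.~Tiskin, ``Communication-efficient parallel generic pairwise elimination,'' \emph{Future Generation Computer Systems}, vol.~23, pp.~179--188, 2007.

\bibitem{BDK}
G.~Ballard, J.~Demmel, and N.~Knight, ``Avoiding communication in successive band reduction,'' \emph{ACM Trans.\ Parallel Comput.}, vol.~1, no.~2, 2015.

\bibitem{3DQR}
G.~Ballard, J.~Demmel, L.~Grigori, M.~Jacquelin, and N.~Knight, ``A 3D parallel algorithm for QR decomposition,'' arXiv:1805.05278, 2018.

\bibitem{Schonhage}
A.~Sch\"onhage, ``Unit\"are Transformationen gro{\ss}er Matrizen,'' \emph{Numer.\ Math.}, vol.~20, pp.~409--417, 1973.

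\bibitem{Lang}
B.~Lang, ``A parallel algorithm for reducing symmetric banded matrices to tridiagonal form,'' \emph{SIAM J.\ Sci.\ Comput.}, vol.~14, no.~6, 1993.

\bibitem{BLS}
C.~H. Bischof, B.~Lang, and X.~Sun, ``A framework for symmetric band reduction,'' \emph{ACM Trans.\ Math.\ Software}, vol.~26, no.~4, 2000.

\bibitem{Valiant}
L.~G. Valiant, ``A bridging model for parallel computation,'' \emph{Commun.\ ACM}, vol.~33, no.~8, pp.~103--111, 1990.

\bibitem{DGHL}
J.~Demmel, L.~Grigori, M.~Hoemmen, and J.~Langou, ``Communication-optimal parallel and sequential QR and LU factorizations,'' \emph{SIAM J.\ Sci.\ Comput.}, vol.~34, no.~1, 2012.

\bibitem{ACS}
A.~Aggarwal, A.~K. Chandra, and M.~Snir, ``Communication complexity of PRAMs,'' \emph{Theoret.\ Comput.\ Sci.}, vol.~71, no.~1, 1990.

\bibitem{MT}
W.~F. McColl and A.~Tiskin, ``Memory-efficient matrix multiplication in the BSP model,'' \emph{Algorithmica}, vol.~24, pp.~287--297, 1999.

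\bibitem{SK}
A.~H. Sameh and D.~J. Kuck, ``On stable parallel linear system solvers,'' \emph{J.\ ACM}, vol.~25, no.~1, 1978.

\bibitem{ET}
I.~Evtushevskaya-Konovalova and A.~Tiskin, ``Communication-efficient parallel Bruhat decomposition,'' arXiv:2608.07724, 2026.

\bibitem{Sobczyk}
A.~Sobczyk, ``Deterministic complexity analysis of Hermitian eigenproblems,'' arXiv:2410.21550, 2024.

\bibitem{MH}
K.~Murata and K.~Horikoshi, ``A new method for the tridiagonalization of the symmetric band matrix,'' \emph{Information Processing in Japan}, vol.~15, 1975.

\bibitem{DHMY}
J.~Demmel, M.~Hoemmen, M.~Mohiyuddin, and K.~Yelick, ``Avoiding communication in computing Krylov subspaces,'' Tech.\ Rep.\ UCB/EECS-2007-123, University of California, Berkeley, 2007.

\bibitem{BMW}
W.~Barth, R.~S. Martin, and J.~H. Wilkinson, ``Calculation of the eigenvalues of a symmetric tridiagonal matrix by the method of bisection,'' \emph{Numer.\ Math.}, vol.~9, pp.~386--393, 1967.

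\end{thebibliography}

\end{document}
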